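\documentclass[a4paper,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{condA}{Condition A}
\newtheorem*{condB}{Condition B}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\ZN}{\mathbb{Z}}
\newcommand{\CN}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\Hx}{\widehat{x}}
\newcommand{\Hv}{\widehat{v}}
\newcommand{\Hbx}{\widehat{\mathbf{x}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\Ltwo}{\mathcal{L}^{2}(\TT)}
\newcommand{\Lone}{\mathcal{L}^{1}(\TT)}
\newcommand{\PW}{\mathcal{PW}_{T/2}}

\begin{document}

\title{Phase Retrieval via Block Completion\\ in Paley-Wiener Spaces}
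\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Yang, Pohl and Boche on recovering a time-limited signal from intensity samples of its structured modulations.
One formula computes each block of Fourier samples from the part of it which is already known, so that no matrices are factorized and no phases are aligned.
With an added reference signal, the same formula recovers every signal below a given $\mathcal{L}^1$-bound, including its global phase, at exactly four times the Nyquist rate.
\end{abstract}

\section{Introduction}
\label{sec:Intro}

Detectors in optics and crystallography record the intensity of a wave and discard its phase. Phase retrieval asks for the signal behind such data.

In finite dimensions, generic frames with enough vectors determine every signal up to a constant phase \cite{BCE}, and certain tight frames admit an explicit inversion formula \cite{BBCE}.
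In infinite dimensions, Thakur \cite{Thakur} treated real bandlimited functions.
For complex time-limited signals, Yang, Pohl and Boche \cite[Theorem~1]{YPB} showed that recovery is possible if the signal first passes through a suitable bank of modulators.

Their proof, which is used again in \cite{PYB1,PYB2}, works with overlapping blocks of Fourier samples.
It quotes the formula of \cite{BBCE} to obtain a rank-one matrix for each block. It then factorizes these matrices, which leaves one unknown phase per block, and aligns the phases on the overlaps.
The recent eigenvector estimator in \cite{PCFG} also factorizes and aligns.
The shortest version of the alignment step known to us is due to Cheng, Daubechies, Dym and Lu \cite[Prop.~2.6]{CDDL}. It takes phase retrieval within each block as a hypothesis and yields uniqueness only.

Here the unknown phases of the blocks are never introduced.
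If $\bw$ arises from a vector $\mathbf{u}$ by setting some entries to zero, then
$(\mathbf{u}\mathbf{u}^*)\,\bw=\|\bw\|^2\,\mathbf{u}$.
So the rank-one matrix of a block, applied to the samples found so far, returns the whole block with the correct phase.
The matrix itself is read off from the definition of equiangularity, and the proof quotes no result on phase retrieval.

Both ingredients have predecessors.
The basis of matrices used below comes from the classical bound on the number of equiangular lines, in the form given by Koornwinder \cite{Koornwinder}. The expansion in this basis is the formula of \cite{BBCE}, also known in quantum tomography \cite{Scott}.
The completion step is one step of the power method with an exact normalization. When only one entry is known, it reduces to the usual propagation by division in rank-one matrix completion and phase retrieval (see, e.g., \cite{CD,BH}).
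Our contribution is the shorter route to the results of \cite{YPB} which these observations provide.

Sec.~\ref{sec:PW} fixes the notation and Sec.~\ref{sec:Measurement} recalls the sampling system.
The proofs are in Sec.~\ref{sec:Main}, and Sec.~\ref{sec:Discussion} compares them with the earlier ones.

\section{Sampling in Paley-Wiener Spaces}
\label{sec:PW}

On $\CN^K$ we use $\langle \mathbf{u},\mathbf{v}\rangle=\mathbf{v}^*\mathbf{u}$ and the Euclidean norm.
Fix $T>0$ and put $\TT=[-T/2,T/2]$. Signals are elements $x$ of $\Ltwo$, and their transforms
\begin{equation*}
\Hx(z)=\int_{\TT}x(t)\,\E^{\I tz}\,\mathrm{d}t\,,\qquad z\in\CN\,,
\end{equation*}
make up the \emph{Paley-Wiener space} $\PW$.
Thus $\Hx(\lambda)=\langle x,\phi_\lambda\rangle$ with $\phi_\lambda(t)=\E^{-\I\overline{\lambda}t}$.

A countable set $\Lambda\subset\CN$ is \emph{complete interpolating} for $\PW$ if $\{\phi_\lambda\}_{\lambda\in\Lambda}$ is a Riesz basis of $\Ltwo$. This means that $\phi_\lambda=Ue_\lambda$ for an orthonormal basis $\{e_\lambda\}$ and a bounded invertible operator $U$.
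(The definition in \cite{YPB} uses $\E^{-\I\lambda t}$. It is equivalent, since the antiunitary map $f(t)\mapsto\overline{f(-t)}$ exchanges the two systems.)
Expanding $U^*x$ in the basis $\{e_\lambda\}$ gives
\begin{equation}
\label{equ:Series}
x=\sum_{\lambda\in\Lambda}\Hx(\lambda)\,\psi_\lambda
\quad\text{with}\quad \psi_\lambda:=(U^*)^{-1}e_\lambda\,.
\end{equation}
This series and all its subseries converge in $\Ltwo$, and $\widehat{\psi}_\lambda(\mu)=\delta_{\lambda\mu}$ for $\lambda,\mu\in\Lambda$.

\begin{example}
\label{exa:Fourier}
For $\Lambda=\frac{2\pi}{T}\ZN$ one has $\psi_\lambda(t)=\frac1T\E^{-\I\lambda t}$, and \eqref{equ:Series} is the Fourier series of $x$.
\end{example}

\section{Measurement Methodology}
\label{sec:Measurement}

The system of \cite{YPB} is specified by an integer $K\geq2$, a spacing $\beta>0$, distinct points $\lambda_1,\dots,\lambda_K\in\CN$, and $M=K^2$ vectors $\ba_m=(\alpha^{(m)}_k)_{k=1}^K\in\CN^K$.
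Its $m$th branch multiplies $x$ by
\begin{equation*}
p^{(m)}(t)=\sum_{k=1}^K\overline{\alpha_k^{(m)}}\,\E^{\I\lambda_kt}
\end{equation*}
and records the squared modulus of the transform of the product at the points $n\beta$, $n\in\ZN$.
In terms of the column vectors $\Hbx_n:=(\Hx(n\beta+\lambda_k))_{k=1}^K$, the data $\bc=\{c_n^{(m)}\}$ are
\begin{equation}
\label{equ:Data}
c_n^{(m)}=|\langle\Hbx_n,\ba_m\rangle|^2=\ba_m^*\,(\Hbx_n\Hbx_n^*)\,\ba_m\,.
\end{equation}

\subsection{Choice of the modulation coefficients}

\begin{condA}
The $M=K^2$ vectors $\ba_m$ form a $2$-uniform $M/K$-tight frame. That is, they have equal norms, $|\langle\ba_l,\ba_m\rangle|^2$ has the same value $\gamma$ for all $l\neq m$, and $\sum_m\ba_m\ba_m^*=\frac{M}{K}I$.
\end{condA}

Taking the trace shows that $\|\ba_m\|=1$. The vectors span $\CN^K$, so they are not all parallel and $\gamma<1$.
We may therefore define
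\begin{equation}
\label{equ:DQ}
D_m:=\frac{\ba_m\ba_m^*-\gamma I}{1-\gamma}
\quad\text{and}\quad
Q_n:=\sum_{m=1}^M c_n^{(m)}D_m\,.
\end{equation}
The matrices $Q_n$ are computed from the data alone.

\begin{example}
\label{exa:Frame}
For $K=2$, Condition~A holds with $\gamma=1/3$ for the familiar tetrahedral frame
\begin{equation*}
\ba_m=\frac{1}{\sqrt3}\binom{1}{\sqrt2\,\E^{2\pi\I m/3}},\ \ m=1,2,3,\qquad \ba_4=\binom{1}{0}.
\end{equation*}
\end{example}

\subsection{Choice of the interpolation points}

The vector $\Hbx_n$ lists the samples of $\Hx$ on the \emph{block} $\bl_n:=\{n\beta+\lambda_k\}_{k=1}^K$. We write
\begin{equation*}
\Lambda_{O,n}:=\bl_n\cap\bl_{n+1}
\quad\text{and}\quad
\Lambda:=\bigcup_{n\in\ZN}\bl_n\,.
\end{equation*}

\begin{condB}
The set $\Lambda$ is complete interpolating for $\PW$, and consecutive blocks have $a\geq1$ points in common.
\end{condB}

In \cite{YPB} the positions of the common points within a block are prescribed as well. We do not need this, so every system admitted there is admitted here.

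\section{Signal Reconstruction -- Main Results}
\label{sec:Main}

The following statement is \cite[Theorem~1]{YPB}. Like the original proof, the one below is constructive.

\begin{theorem}
\label{thm:Main}
Assume Conditions A and B. Let $x\in\Ltwo$ be such that, for every $n\in\ZN$, the function $\Hx$ is non-zero at some point of $\Lambda_{O,n}$.
Then $x$ can be reconstructed from $\bc$ up to a constant phase.
\end{theorem}

\begin{proof}
By Condition~A, $\ba_l^*D_m\ba_l=\delta_{lm}$.
So in any expansion $X=\sum_m t_mD_m$ the coefficients are $t_m=\ba_m^*X\ba_m$.
In particular, the $K^2$ matrices $D_m$ are linearly independent, and hence a basis of $\CN^{K\times K}$.
By \eqref{equ:Data} the coefficients of $\Hbx_n\Hbx_n^*$ are the $c_n^{(m)}$, so $\Hbx_n\Hbx_n^*=Q_n$.
If $\bw\neq0$ arises from $\Hbx_n$ by setting some entries to zero, then $\Hbx_n^*\bw=\|\bw\|^2$, and therefore
\begin{equation}
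\label{equ:Completion}
\Hbx_n=\frac{Q_n\bw}{\|\bw\|^2}\,.
\end{equation}

Since $\Hbx_0\neq0$, some diagonal entry $[Q_0]_{k,k}=|\Hx(\lambda_k)|^2$ is positive.
Fix the constant phase of $x$ by requiring $\Hx(\lambda_k)=\sqrt{[Q_0]_{k,k}}$.
Now apply \eqref{equ:Completion} for $n=0,1,-1,2,-2,\dots$, where $\bw$ contains the entries of $\Hbx_n$ known so far and zeros elsewhere.
These entries include $\Hx(\lambda_k)$ if $n=0$, the samples on $\Lambda_{O,n-1}$ if $n>0$, and the samples on $\Lambda_{O,n}$ if $n<0$. Thus $\bw\neq0$ in every step, and we obtain $\Hx$ on all of $\Lambda$.
Finally, \eqref{equ:Series} gives $x$.
\end{proof}

The rest of this section draws two consequences from this proof.

Some restriction on $x$ is unavoidable, because $\psi_\lambda+\psi_\mu$ and $\psi_\lambda-\psi_\mu$ have the same data when no block contains both $\lambda$ and $\mu$.
However, \eqref{equ:Completion} holds for all signals, so the recursion can be run for any $x\neq0$.
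Use the diagonals of the $Q_n$ to find $\mu\in\Lambda$ with $\Hx(\mu)\neq0$, and fix the phase of $x$ by $\Hx(\mu)>0$.
In each round, complete all blocks which contain a known non-zero sample.
Let $S$ be the set of all points at which a non-zero sample is eventually known, and take
$x_S:=\sum_{\lambda\in S}\Hx(\lambda)\psi_\lambda$ as the output.
The usual change of signs (cf.\ \cite[Example~2.4]{CDDL}) shows that this succeeds whenever any method can.

\begin{corollary}
\label{cor:Optimal}
Assume Conditions A and B. If $\bc$ determines the non-zero signal $x$ within $\Ltwo$ up to a constant phase, then $x_S=x$.
\end{corollary}

\begin{proof}
A block which meets $S$ gets completed, so $\Hx_S=\Hx$ on it. On every other block $\Hx_S=0$.
Hence $2x_S-x$ has the block vectors $\pm\Hbx_n$ and the same data as $x$.
It follows that $2x_S-x=\tau x$ for a constant $\tau$, and evaluating the transforms at $\mu\in S$ gives $\tau=1$.
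\end{proof}

To remove the exceptional signals, Yang, Pohl and Boche assume a bound on $\|x\|_{\Lone}$ and add a known cosine in the Fourier domain before measuring \cite[Cor.~3 and its proof]{YPB}.
This result also has a short proof. We let the cosine dominate the signal, like the reference wave in holography \cite{Gabor}, and sample at its extrema.

\begin{corollary}
\label{cor:Reference}
Assume Condition~A. Let $1\leq a<K$, $\lambda_k=2\pi k/T$, $\beta=2\pi(K-a)/T$ and $C>0$.
Suppose that the data \eqref{equ:Data} are taken with
\begin{equation*}
\Hv(z):=C\cos(\tfrac{T}{2}z)-\Hx(z)
\end{equation*}
in place of $\Hx$.
Then every $x\in\Ltwo$ with $\|x\|_{\Lone}<C$ can be reconstructed, including its constant phase.
\end{corollary}

\begin{proof}
Here $\Lambda$ consists of the points $z_j=2\pi j/T$, $j\in\ZN$, and consecutive blocks share $a$ points.
Since $|\Hx(z_j)|\leq\|x\|_{\Lone}<C$, none of the samples $\Hv(z_j)=(-1)^jC-\Hx(z_j)$ is zero.
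Except for its last sentence, the proof of Theorem~\ref{thm:Main} uses $\Hx$ only as a family of numbers indexed by $\Lambda$.
Applied to $\Hv$, it yields $s_j=\tau\,\Hv(z_j)$ for all $j$, with one unknown unimodular constant $\tau$.
Bessel's inequality gives $\Hx(z_j)\to0$, so that
\begin{equation*}
\tau=\lim_{j\to\infty}(-1)^js_j/C\,.
\end{equation*}
Thus $\Hx(z_j)=(-1)^jC-s_j/\tau$ is known for all $j$, and $x$ is the sum of its Fourier series (Example~\ref{exa:Fourier}).
\end{proof}

A closed ball $\|x\|_{\Lone}\leq R$, as considered in \cite{YPB}, is covered by any amplitude $C>R$.

\section{Discussion and Outlook}
\label{sec:Discussion}

The original proof of Theorem~\ref{thm:Main} is already brief once the inversion formula of \cite{BBCE} is granted. The present proof simplifies it in two places.

First, the quoted formula is replaced by the relation $\ba_l^*D_m\ba_l=\delta_{lm}$, which only restates equiangularity, and a count of dimensions.
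No projective designs and no inversion of a Gram matrix or frame operator are needed. Even the value of $\gamma$ plays no role.
(Tightness gives $1+(K^2-1)\gamma=K$, so $\gamma=1/(K+1)$, and \eqref{equ:DQ} then takes the form quoted in \cite{YPB}.)

Second, factorization and phase alignment are both replaced by \eqref{equ:Completion}.
The proof does not use the uniqueness of rank-one factorizations, attaches no phase to a block, and selects no particular sample from an overlap.
After one initial square root, every sample is obtained by arithmetic operations and complex conjugation.
The hypothesis on $x$ serves only to keep the denominator in \eqref{equ:Completion} from vanishing.

For the corollary in \cite{YPB} the saving is larger.
The argument sketched there takes a cosine of amplitude $R$ and type $T'/2>T/2$, and moves the interpolation points off the real axis. It relies on a lemma of Duffin--Schaeffer type, a perturbation theorem for the zeros of sine-type functions, and a sampling theorem for bounded bandlimited functions.
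With an amplitude $C>R$, Corollary~\ref{cor:Reference} needs none of these. Its total sampling rate is
\begin{equation*}
\frac{M}{\beta}=\frac{K^2}{K-a}\,R_{\mathrm{Ny}}\,,\qquad R_{\mathrm{Ny}}:=\frac{T}{2\pi}\,.
\end{equation*}
For $K=2$, $a=1$ and the frame of Example~\ref{exa:Frame}, this is exactly $4R_{\mathrm{Ny}}$, whereas the corresponding rate in \cite{YPB} carries the extra factor $T'/T>1$.

All statements above concern exact data, as do those of \cite{YPB}. With noise, small denominators in \eqref{equ:Completion} amplify the errors. We refer to \cite{PYB2,CDDL} for stability estimates in related settings.

\begin{thebibliography}{99}

\bibitem{BCE}
R.~Balan, P.~G. Casazza, and D.~Edidin, ``On signal reconstruction without phase,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~20, no.~3, pp. 345--356, 2006.

\bibitem{BBCE}
R.~Balan, B.~G. Bodmann, P.~G. Casazza, and D.~Edidin, ``Painless reconstruction from magnitudes of frame coefficients,'' \emph{J. Fourier Anal. Appl.}, vol.~15, no.~4, pp. 488--501, 2009.

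\bibitem{Thakur}
G.~Thakur, ``Reconstruction of bandlimited functions from unsigned samples,'' \emph{J. Fourier Anal. Appl.}, vol.~17, no.~4, pp. 720--732, 2011.

\bibitem{YPB}
F.~Yang, V.~Pohl, and H.~Boche, ``Phase retrieval via structured modulations in Paley-Wiener spaces,'' arXiv:1302.4258, 2013.

\bibitem{PYB1}
V.~Pohl, F.~Yang, and H.~Boche, ``Phaseless signal recovery in infinite dimensional spaces using structured modulations,'' \emph{J. Fourier Anal. Appl.}, vol.~20, 2014, arXiv:1305.2789.

\bibitem{PYB2}
V.~Pohl, F.~Yang, and H.~Boche, ``Phase retrieval from low-rate samples,'' arXiv:1311.7045, 2013.

\bibitem{PCFG}
D.~Patel, L.~Clinton, S.~T. Flammia, and R.~Garc\'{\i}a-Patr\'on, ``Quantum Phaselift,'' arXiv:2602.09119, 2026.

\bibitem{CDDL}
C.~Cheng, I.~Daubechies, N.~Dym, and J.~Lu, ``Stable phase retrieval from locally stable and conditionally connected measurements,'' arXiv:2006.11709, 2020.

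\bibitem{Koornwinder}
T.~H. Koornwinder, ``A note on the absolute bound for systems of lines,'' \emph{Indag. Math.}, vol.~38, pp. 152--153, 1976.

\bibitem{Scott}
A.~J. Scott, ``Tight informationally complete quantum measurements,'' \emph{J. Phys. A}, vol.~39, 2006, arXiv:quant-ph/0604049.

\bibitem{CD}
A.~Cosse and L.~Demanet, ``Stable rank one matrix completion is solved by two rounds of semidefinite programming relaxation,'' arXiv:1801.00368.

\bibitem{BH}
B.~G. Bodmann and N.~Hammen, ``Algorithms and error bounds for noisy phase retrieval with low-redundancy frames,'' arXiv:1412.6678, 2014.

\bibitem{Gabor}
D.~Gabor, ``A new microscopic principle,'' \emph{Nature}, vol.~161, pp. 777--778, 1948.

\end{thebibliography}

\end{document}
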